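# Counting the model runs needed to find a worst-case dependence structure among parametric vine copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the margins of the $d$ inputs of a reliability model are known, a pessimistic risk estimate is obtained by minimizing an output quantile over vine copulas. A grid search with a budget of the form $\gamma^{p}$, $p=d(d-1)/2$, has been proposed for this task. This article determines the optimal cost on the logarithmic scale for large $d$, in the worst case over black-box models and with a fixed tolerance on the quantile level. The pair-copulas range over regular one-parameter families with compact parameter sets (Gaussian, Clayton, Gumbel, Frank and Joe copulas qualify), and $I$ is their largest mutual information. For every vine structure, $e^{(I+o(1))p}$ model runs are necessary and sufficient. For 1-Lipschitz models and accuracy $\varepsilon\to0$, the exponent becomes $\sum_{k<d}\min\{kI,\log(1/\varepsilon)\}$, provided the search includes a C-vine. Two more results are proved for Gaussian pair-copulas with a symmetric range of correlations. Monotonicity of the model does not lower this exponent, if the level tolerance is small enough. For general models, an optimizer that sees only exact values of the quantile needs $\exp(Id^3/6+O(d^2\log d))$ of them, so no grid of size $\gamma^p$ is always reliable.

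## 1 Introduction

Safety studies of industrial components often propagate random inputs through a computer code and compare a quantile of the output with a critical limit. Each input can usually be measured separately, whereas joint measurements are rare. A cautious analyst therefore looks for the dependence structure that makes the quantile smallest. For sums of risks, this can be done numerically over all copulas [8]. For a black-box code, the main expense is the number of runs.

Benoumechiara, Michel, Saint-Pierre and Bousquet [3] restricted the search to parametric regular vines (R-vines) [2, 12]. They proved that a grid search is consistent in fixed dimension. They suggested $\gamma^p$ as a natural grid size, where $p=d(d-1)/2$ is the number of pair-copulas, and proposed two economies: letting only some pairs be dependent, and exploring only extreme dependences when the code is monotone. As future work they mentioned better optimizers and surrogate models. Cost is still an obstacle in recent work on dependence uncertainty [10]. To our knowledge, neither a lower bound nor a sharp upper bound on this cost has been published.

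The closest general result is due to Chatterjee and Diaconis [5]. For one target and one proposal, importance sampling needs about $e^{D}$ draws, where $D$ is their Kullback–Leibler divergence, provided the log-likelihood ratio concentrates. Their lower bound concerns that estimator only. The divergence of a vine from independence is the sum of the mutual informations of its pair-copulas [2], but the terms of its log-density are dependent, so concentration has to be proved. Gauss and Nagler [9] study vines of growing dimension for a different purpose, parameter estimation from data.

This article gives matching bounds. The lower bounds on runs hold for all adaptive randomized methods, including those based on surrogates. Under regularity assumptions met by the usual families, the best possible base is $\gamma=e^{I}$, where $I$ is the largest mutual information of an admissible pair-copula, whatever the vine structure. The gain from sparsity is determined when the number of dependent pairs is large compared with $d$. The gain from a Lipschitz condition is determined when the search includes a C-vine. For Gaussian vines with a symmetric correlation range, monotonicity brings no further gain in the exponent at small level tolerance. In that Gaussian setting, a grid valid for all codes has a logarithmic size of order $d^3$, not $d^2$.

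Several tools are borrowed. Reweighting one sample for many input laws goes back at least to [1], and truncated weights are studied in [11]. Hiding a bump from an algorithm is the classical route to lower bounds [15]. A column of a vine obeys the recursion of *posterior matching*, the feedback coding scheme of Shayevitz and Feder [16, 17]. Their martingale, their condition excluding fixed points and their smoothed derivatives are used below, and Proposition 2 is a version of their rate theorem.

Section 2 sets up the problem and treats general codes. Section 3 explains the mechanism on a Gaussian example. Section 4 deals with Lipschitz codes, monotone codes and grid search. Section 5 covers the standard families, and Section 6 discusses what remains open. Proofs are in Appendix A, and the facts on vines that they use are in Appendix B.

## 2 Minimization of the output quantile with a limited number of runs

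### 2.1 A general framework for the cost

The margins are known and continuous, so they are taken uniform. A code is a measurable function $\eta:(0,1)^d\to\mathbb R$. Let $G_P^{-1}$ be the quantile function of $\eta(X)$ when $X\sim P$. For a class $\mathcal P$ of input laws, the worst quantile at level $a$ is
$$q_a(\eta)=\inf_{P\in\mathcal P}G_P^{-1}(a).$$
Fix $\alpha\in(0,1)$ and a level tolerance $0<\kappa<\min(\alpha,1-\alpha)$. A number $\hat q$ is *$\varepsilon$-accurate* if
$$q_{\alpha-\kappa}(\eta)-\varepsilon\le\hat q\le q_{\alpha+\kappa}(\eta)+\varepsilon .$$
The tolerance $\kappa$ takes the place of the assumption in [3] that the output distribution functions are not flat near the quantile.

A procedure may choose its evaluation points adaptively and at random, and it observes exact values of $\eta$. For a class $\mathcal F$ of codes, $N(\mathcal P,\mathcal F,\varepsilon)$ is the least $n$ such that some procedure with at most $n$ runs is $\varepsilon$-accurate with probability at least $2/3$ for every $\eta\in\mathcal F$. Other computations are not counted. Three classes are considered:

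- $\mathcal F_{\rm all}$, all codes;
- $\mathcal F_{\rm Lip}$, the codes that are 1-Lipschitz for the sup norm;
- $\mathcal F_{\rm mon}$, the codes of $\mathcal F_{\rm Lip}$ that are nondecreasing in every input.

### 2.2 Copula-based classes

The pair-copulas come from finitely many one-parameter families, each with a compact parameter interval. Each family is listed together with its transpose $(u,v)\mapsto C(v,u)$, so the orientation of an edge is immaterial. Let $\Theta$ be the disjoint union of the intervals. It does not depend on $d$. The copula $C_\theta$ has a density $c_\theta$, and we write
$$h_\theta(u|v)=\int_0^u c_\theta(w,v)\,dw,\qquad I(\theta)=\iint c_\theta\log c_\theta,\qquad I=\max_{\theta\in\Theta}I(\theta).$$

For an R-vine $\mathcal V$ and a set $E$ of its edges, $\mathcal P(\mathcal V,E)$ is the set of vine copulas with arbitrary parameters of $\Theta$ on $E$ and independence on the other edges. The edges of $E$ are called *free*. We write $\mathcal P(\mathcal V)$ when all edges are free. As in [3], pair-copulas do not depend on the values of the conditioning variables.

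Finally, $\mathcal P_s$ is the union of the classes $\mathcal P(\mathcal V,E)$ over all $\mathcal V$ and all $E$ with $|E|\le s$. It contains everything that the greedy algorithm of [3] can build from $\Theta$ with $s$ pairs.

### 2.3 Estimation with a single reweighted sample

Let $w_P$ be the density of $P$. The upper bounds on runs come from the following non-adaptive method.

> **Algorithm 1.** *Data:* a finite set $\mathcal N\subset\mathcal P$, a level $M$, a sample size $n$.
> 1. Draw $X^1,\dots,X^n$ independently and uniformly on $(0,1)^d$, and run the code at these points.
> 2. For $P\in\mathcal N$, set $\widehat G_P(y)=\frac1n\sum_{i}\min\{w_P(X^i),M\}\,\mathbf 1\{\eta(X^i)\le y\}$.
>
> *Result:* $\hat q=\min_{P\in\mathcal N}\inf\{y:\widehat G_P(y)\ge\alpha\}$.

### 2.4 The optimal number of runs

**Assumption A.** The densities are positive, and $h_\theta(1|v)=1$ for all $\theta,v$. There is $K\ge1$ such that, for every $r\in(0,1/4]$, on $\Theta\times[r,1-r]^2$ we have $|\log c_\theta|\le K\log(1/r)$, and $\log c$ and $h$ are $r^{-K}$-Lipschitz in $(\theta,u,v)$ for the sup norm.

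**Assumption B.** If $C_\theta$ is not the independence copula, then for each $u\in(0,1)$ the function $v\mapsto h_\theta(u|v)$ is not constant.

**Assumption C.** There is an interior point $\theta^\circ$ of $\Theta$ such that $h$ is $C^1$ in $(\theta,u,v)$ for $\theta$ near $\theta^\circ$, and $\partial_\theta h_{\theta^\circ}(u|v)\ne0$ for almost every $(u,v)$.

**Theorem 1.** *Under Assumptions A, B and C, for every $\delta>0$ there is $B=B(\Theta,\alpha,\kappa,\delta)$ with the following property. Let $\mathcal V$ be any R-vine on $d\ge2$ variables, let $E$ be any set of $s$ of its edges, and let $\mathcal P(\mathcal V,E)\subset\mathcal P\subset\mathcal P_s$. Then for $0\le\varepsilon<1/2$,*
$$\big|\log N(\mathcal P,\mathcal F_{\rm all},\varepsilon)-Is\big|\le\delta s+Bd .$$
*The lower bound already holds for $C^\infty$ codes with values in $[0,1]$* (proof in Appendix A).

Thus $\log N\sim Is$ whenever $s/d\to\infty$, and a full vine costs $e^{(I+o(1))p}$ runs. Each free pair multiplies the cost by $e^I$. On this scale, searching over all structures and all positions of the dependent pairs costs no more than knowing them.

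Assumption A allows densities that are unbounded at the boundary. It makes $I(\theta)$ continuous, so $I=I(\theta^*)$ for some $\theta^*$. Assumption B excludes a threshold event $\{U\le u\}$ that is independent of the other variable. Assumption C says that at least one parameter really changes the copula, and it implies $I>0$.

## 3 A preliminary study of the Gaussian C-vine

By *the Gaussian case* we mean that $\Theta=[-\rho,\rho]$, with $0<\rho<1$, parametrizes Gaussian copulas by their correlation. With $\lambda=\sqrt{1-\rho^2}$ we have $I=-\log\lambda$.

Take the C-vine with roots $1,2,\dots$, with parameter $t_j$ on the edge $(1,j)$ and $\rho$ on all other edges. By formula (6) of Appendix B, the normal scores $Z_j=\Phi^{-1}(X_j)$, $j\ge2$, are
$$Z_j=t_j\xi_1+\sqrt{1-t_j^2}\,\Big(\rho\sum_{k=2}^{j-1}\lambda^{k-2}\xi_k+\lambda^{j-2}\xi_j\Big),$$
with independent standard normal $\xi_k$. The variable $Y=\rho\sum_{k\ge2}\lambda^{k-2}\xi_k$ is standard normal, and
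$$\Big\|Z_j-t_j\xi_1-\sqrt{1-t_j^2}\,Y\Big\|_{L^2}\le2\lambda^{j-2}.\tag{1}$$

Although each pair-copula is moderate, the joint law lies near a two-dimensional surface, in a tube whose width in coordinate $j$ is about $e^{-jI}$. The parameters $t_j$ move the coordinates of this tube separately. If the code fails only in one unknown tube, a run finds it with probability roughly $\prod_je^{-jI}$. A Lipschitz code cannot hide features thinner than $\varepsilon$, which suggests replacing each width by $\max(e^{-jI},\varepsilon)$. The next section makes this precise, also for non-Gaussian families.

## 4 Quantile minimization for structured codes and restricted optimizers

### 4.1 Lipschitz codes

Define
$$R=R(d,\varepsilon)=\sum_{k=0}^{d-1}\min\{kI,\log(1/\varepsilon)\}.$$

**Theorem 2.** *Under Assumptions A, B and C, let $\mathcal P(\mathcal V)\subset\mathcal P\subset\mathcal P_p$ for a C-vine $\mathcal V$. If $d\to\infty$ and $\varepsilon\downarrow0$, at any relative speed, then*
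$$\log N(\mathcal P,\mathcal F_{\rm Lip},\varepsilon)=(1+o(1))\,R(d,\varepsilon).$$

When $\log(1/\varepsilon)=o(d)$, we have $R\sim d\log(1/\varepsilon)$. This is the cost of tabulating the code on the whole cube, so the restriction to parametric vines saves nothing in the exponent. When $\log(1/\varepsilon)=bId$ with $0<b\le1$ fixed, $R\sim(2b-b^2)Ip$. For finer accuracy the exponent stays at $Ip$.

### 4.2 About the monotonicity of the code

**Theorem 3.** *In the Gaussian case, for every $\alpha\in(0,1)$ there is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, Theorem 2 holds with $\mathcal F_{\rm mon}$ in place of $\mathcal F_{\rm Lip}$.*

Taking $\varepsilon=e^{-dI}$ shows that monotone codes can require $e^{(I+o(1))p}$ runs. For such codes the parametric problem needs far more runs than the minimization over *all* copulas that it was meant to simplify.

Indeed, rounding solves the latter with at most $(d/\kappa)^d$ runs, even for $\varepsilon=0$. Put $L=\lceil d/\kappa\rceil$ and $\eta^+(x)=\eta(\lceil Lx\rceil/L)$, with value $+\infty$ if a rounded coordinate equals 1. Then $\eta^+\ge\eta$, and $\eta^+$ is known after $(L-1)^d$ runs. If $X$ has uniform margins, so does $X'=(X_j-1/L \bmod 1)_j$. Moreover $\eta^+(X')\le\eta(X)$ outside an event of probability at most $d/L\le\kappa$. Hence $q_\alpha(\eta)\le q_\alpha(\eta^+)\le q_{\alpha+\kappa}(\eta)$ for the class of all copulas.

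### 4.3 Computational cost of grid search

Grid search and greedy selection of pairs use the code only to evaluate the objective $P\mapsto G_P^{-1}(\alpha)$. Consider their idealized form, in which these values are exact. Define $N^{\rm obj}(\mathcal P,\varepsilon)$ like $N(\mathcal P,\mathcal F_{\rm all},\varepsilon)$, except that a query is now a law $P\in\mathcal P$ and the answer is $G_P^{-1}(\alpha)$.

**Theorem 4.** *In the Gaussian case, let $\mathcal P(\mathcal V)\subset\mathcal P\subset\mathcal P_p$ for any R-vine $\mathcal V$, and let $0\le\varepsilon<1/2$. Then, as $d\to\infty$,*
$$\log N^{\rm obj}(\mathcal P,\varepsilon)=\frac{Id^3}{6}+O(d^2\log d).$$
*The upper bound is attained by a fixed grid.*

No set of $\gamma^p$ parameter values, with $\gamma$ constant, is therefore adequate for all codes, even if it is chosen adaptively. A budget of that form is attainable for the runs, because Algorithm 1 shares one sample among all parameter values.

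## 5 Applications

### 5.1 Standard families

The assumptions hold for the following families on nondegenerate compact parameter intervals, and for their rotations. The formulas are standard [13]. Put $x=-\log u$, $y=-\log v$, $\bar u=1-u$ and $\bar v=1-v$. On $[r,1-r]^2$ we have $x,y\in[r,\log(1/r)]$.

- **Gaussian, $|\theta|<1$.** Here $\log c$ is quadratic in the normal scores, and $h$ is $\Phi$ of a linear form in them. The squared scores are at most $2\log(1/r)$, and the scores have derivatives $O(1/r)$.
- **Frank.** The density is smooth and positive on $\mathbb R\times[0,1]^2$.
- **Clayton, $\theta\ge0$.** With $T=\theta^{-1}\log(e^{\theta x}+e^{\theta y}-1)\in[0,x+y]$, we have $c=(1+\theta)e^{(1+\theta)(x+y)-(1+2\theta)T}$ and $h=e^{(1+\theta)(y-T)}$. There is no singularity at $\theta=0$, since $T$ is the average over $[0,\theta]$ of the $\theta$-derivative of the logarithm.
- **Gumbel, $\theta\ge1$.** With $T=(x^\theta+y^\theta)^{1/\theta}\in[r,x+y]$, we have $c=e^{x+y-T}(xy)^{\theta-1}T^{1-2\theta}(T+\theta-1)$ and $h=e^{y-T}(y/T)^{\theta-1}$.
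- **Joe, $\theta\ge1$.** With $T=\bar u^\theta+\bar v^\theta-\bar u^\theta\bar v^\theta\in[r^\theta,1]$, we have $c=T^{1/\theta-2}(\bar u\bar v)^{\theta-1}(T+\theta-1)$ and $h=T^{1/\theta-1}\bar v^{\theta-1}(1-\bar u^\theta)$.

In each case $|\log c|=O(\log(1/r))$, and the first derivatives are bounded by powers of $1/r$. This gives Assumption A. Away from independence, $h_\theta(u|v)$ has a limit different from its mean $u$ as $v\to0$ or as $v\to1$, which gives B. Finally, $h$ is real-analytic in the interior and depends on $\theta$. A nonzero analytic function vanishes only on a null set, which gives C.

### 5.2 Numerical values

Suppose that Kendall's coefficient is bounded by $\tau$ in absolute value. The optimal base for Gaussian copulas is then $e^I=1/\cos(\pi\tau/2)$. For Clayton copulas, Kendall's distribution function $t+t(1-t^\theta)/\theta$ gives $\mathbb ET=1+1/(1+\theta)$. Hence $I=\log(1+\theta)-\theta/(1+\theta)$ with $\theta=2\tau/(1-\tau)$.

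| $\tau$ | 0.25 | 0.5 | 0.75 |
|---|---|---|---|
| $e^I$, Gaussian | 1.08 | 1.41 | 2.61 |
| $e^I$, Clayton | 1.12 | 1.54 | 2.97 |

## 6 Conclusion and discussion

Under Assumptions A to C, the exponents found here depend on the pair-copula families only through the number $I$. Expert bounds on the strength of dependence, such as those in the industrial study of [3], reduce the exponent directly.

The results are asymptotic and concern the hardest code in each class. They are compatible with the consistency theorem of [3] and with the good behavior of its heuristic on particular models. Algorithm 1 saves runs, but its post-processing is very expensive.

Three questions remain open. Theorem 1 does not determine the cost with only $O(d)$ free pairs. The lower bound of Theorem 2 is not proved for a fixed structure other than a C-vine. Theorems 3 and 4 are proved only in the Gaussian case.

## Appendix A. Proofs of the cost results

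The letter $B$ denotes constants that may change from line to line. They may depend on $\Theta,\alpha,\kappa,\delta$, but not on $d$, $\varepsilon$ or the vine. When convenient, independence is added to $\Theta$ as an isolated point, which preserves the assumptions. The inequalities of Pinsker and Bernstein can be found in [4].

### A.1 Chains of conditional distribution functions

Let $g_\theta(\cdot|v)$ be the inverse of $h_\theta(\cdot|v)$. The *chain* with parameters $\theta_1,\dots,\theta_n$ is built from independent uniform variables $V_1,\dots,V_n,U_{n+1}$ by
$$U_k=g_{\theta_k}(U_{k+1}|V_k),\qquad k=n,\dots,1.$$
By induction, $(U_k,V_k)\sim C_{\theta_k}$, and this pair is independent of $V_1,\dots,V_{k-1}$. Each column of a vine is such a chain, by (V1) and (V3) of Appendix B. Independence steps are identity maps and can be deleted.

**Lemma 1.** *For all $a,b\in(0,1)$ there is $m$ with the following property. Suppose that $I(\theta_k)\ge a$ for at least $m$ indices. Let $U'_1$ be built from the same $V_k$ and an independent copy of $U_{n+1}$. Then $\mathbb E|U_1-U_1'|\le b$.*

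*Proof.* Put $H_0(u)=u$ and $H_k(u)=h_{\theta_k}(H_{k-1}(u)|V_k)$. Given the $V_k$, the variables $U_1,U_1'$ are independent with distribution function $H_n$. Hence
$$\mathbb E|U_1-U_1'|=2\int_0^1e_n(u)\,du,\qquad e_k=\mathbb E[H_k(1-H_k)].$$
Fix $u$. Since $\int_0^1h_\theta(w|v)\,dv=w$, the sequence $H_k$ is a martingale, and
$$e_{k-1}-e_k=\mathbb E\,\chi_{\theta_k}(H_{k-1}),\qquad\chi_\theta(w)=\int_0^1(h_\theta(w|v)-w)^2dv .$$
By continuity and Assumption B, $\chi\ge\chi_0>0$ on the compact set $\{I(\theta)\ge a\}\times[b/4,1-b/4]$.

Suppose that $e_n>b/2$. Then every $e_{k-1}$ exceeds $b/2$, which forces $\mathbb P(H_{k-1}\in[b/4,1-b/4])\ge b$. Each of the $m$ indices thus lowers $e_k$ by at least $b\chi_0$. As $e_0\le1/4$, this is impossible for $m>1/(4b\chi_0)$. ∎

The next result is a law of large numbers that is uniform over all parameter sequences.

**Proposition 1.** *For every $\delta>0$ there is $B$ such that every chain satisfies*
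$$\mathbb E\Big|\sum_{k=1}^n\big(\log c_{\theta_k}(U_k,V_k)-I(\theta_k)\big)\Big|\le\delta n+B .$$

*Proof.* Let $\ell_k=\log c_{\theta_k}(U_k,V_k)$. Assumption A gives $\mathbb P(|\ell_k|>Kt)\le4e^{-t}$, so the fourth moments are uniformly bounded.

The negative part of $\ell_k$ has mean at most $\iint(1-c_{\theta_k})_+$. By Pinsker's inequality,
$$\mathbb E|\ell_k-I(\theta_k)|\le2I(\theta_k)+\sqrt{2I(\theta_k)} .$$
Choose $a$ so small that this is at most $\delta$ when $I(\theta_k)<a$. Call the other indices *active*.

Let $k<l$ be active, with at least $m$ active indices in $[k,l-1]$. Replace $U_l$ by an independent uniform variable, run the chain down to $U_k'$, and put $\ell_k'=\log c_{\theta_k}(U'_k,V_k)$. Then $\ell_k'$ has the law of $\ell_k$ and is independent of $\ell_l$. Therefore $|\mathrm{Cov}(\ell_k,\ell_l)|\le B\|\ell_k-\ell_k'\|_2$. Splitting according to whether $U_k,U_k',V_k$ all lie in $[r,1-r]$ gives
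$$\|\ell_k-\ell_k'\|_2^2\le r^{-2K}\,\mathbb E|U_k-U_k'|+B\sqrt r .$$
Choose $r$ small, and then $m$ by Lemma 1, so that these covariances are at most $\delta^2$.

There are at most $2mn$ other ordered pairs of active indices. The sum over active indices thus has variance at most $\delta^2n^2+Bn$. The expectation in the statement is at most $2\delta n+\sqrt{Bn}\le3\delta n+B/\delta$, and $\delta$ is arbitrary. ∎

Summing over columns, every $P\in\mathcal P_s$ satisfies
$$\mathbb E_P\big(\log w_P(X)-Is\big)_+\le\delta s+Bd.\tag{2}$$

We also need the rate at which a homogeneous chain contracts. The proof uses backward iteration [6] and the smoothed derivatives of [16, 17].

**Proposition 2.** *Let $W_1,W_2,\dots$ be independent and uniform. Put $g_k=g_{\theta^*}(\cdot|W_k)$ and $Y_n=g_1\circ\dots\circ g_n(W_{n+1})$. There is a uniform variable $Y$, a function of the $W_k$, such that $\mathbb P(|Y_n-Y|>e^{-nI'})\to0$ for every $0<I'<I$.*

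*Proof.* For $n'\ge n$, the variable $Y_{n'}$ is the image under $g_1\circ\dots\circ g_n$ of a uniform variable independent of $W_1,\dots,W_n$. Comparison with an independent restart (Lemma 1) shows that $(Y_n)$ is Cauchy in $L^1$. Its limit $Y=\Psi(W_1,W_2,\dots)$ is uniform.

Extend $(W_k)$ to $k\in\mathbb Z$ and put $Y^{(k)}=\Psi(W_{k+1},W_{k+2},\dots)$. By continuity, $Y^{(k-1)}=g_k(Y^{(k)})$ almost surely. Thus $(Y^{(k-1)},W_k)\sim C_{\theta^*}$. For $\nu\in(0,1]$, let
$$\Lambda_k(\nu)=\sup_{0<|y-Y^{(k)}|\le\nu}\frac{|g_k(y)-g_k(Y^{(k)})|}{|y-Y^{(k)}|}.$$
Let $2r$ be the distance from $(u,v)$ to the boundary of the square. Assumption A gives, for all $u'\in(0,1)$,
$$|h_{\theta^*}(u'|v)-h_{\theta^*}(u|v)|\ge r^K\min(|u'-u|,r)\ge r^{K+1}|u'-u| .$$
So $\log\Lambda_k(1)$ has an integrable upper bound. As $\nu\downarrow0$, $\Lambda_k(\nu)$ decreases to $1/c_{\theta^*}(Y^{(k-1)},W_k)$. Hence $\mathbb E\log\Lambda_k(\nu)\to-I$.

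Fix $I''\in(I',I)$ and $\nu$ such that $\zeta_k=\log\Lambda_k(\nu)+I''$ has negative mean. This sequence is a stationary function of an i.i.d. sequence, so it is ergodic. By Birkhoff's theorem,
$$M_l=\sup_{i\ge0}\sum_{l-i<k\le l}\zeta_k$$
is almost surely finite, and its law does not depend on $l$.

Let $D_k=|g_{k+1}\circ\dots\circ g_n(W_{n+1})-Y^{(k)}|$. If $D_k\le\nu$, then $D_{k-1}\le\Lambda_k(\nu)D_k$. On the event $D_l\le\nu e^{-M_l}$, induction on $i\le l$ gives
$$D_{l-i}\le D_l\exp\Big(\sum_{l-i<k\le l}\zeta_k-iI''\Big)\le\nu e^{-iI''}.$$
Take $l=\lceil nI'/I''\rceil$. On this event, $|Y_n-Y|=D_0\le e^{-nI'}$. Its probability tends to 1, because $D_l$ has the law of $|Y_{n-l}-Y|$ and $n-l\to\infty$. ∎

### A.2 Tools for upper and lower bounds

**Lemma 2.** *The class $\mathcal P_p$ is covered by $\exp(O(d^4))$ sets of total variation diameter at most $\kappa/4$.*

*Proof.* Fix a structure. Put $r=\kappa/(36p)$, $L=r^{-K}$ and $\Delta=rL^{-d}$. Let $P,P'$ have parameters within $\Delta$ of each other on every edge.

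Under $P$, the $2p$ arguments of the pair-copulas are uniform. They all lie in $[2r,1-2r]$ outside an event of probability at most $8pr$. At such a point, (V2) and induction on the trees show that the arguments in tree $k$ under $P$ and $P'$ differ by at most $L^{k-1}\Delta\le r$. Hence $|\log w_P-\log w_{P'}|\le pr$ there, and $\int(w_P-w_{P'})_+\le9pr=\kappa/4$.

There are at most $(B/\Delta)^p$ parameter cells and $(d!)^d$ structures. ∎

**Lemma 3.** *Let a class of densities on $(0,1)^d$ have a cover as in Lemma 2. Suppose that $M\ge1$ and that each member satisfies $P(w_P>M)\le\kappa/4$. Then Algorithm 1 with $n=O(Md^4)$ is $0$-accurate for this class with probability at least $2/3$, for every code.*

*Proof.* Let $\mathcal N$ contain one member of the class from each covering set that meets the class. Put $y_\pm=q_{\alpha\pm\kappa}(\eta)$. Every $P\in\mathcal N$ has $P(\eta<y_-)\le\alpha-\kappa$. Since $\mathcal N$ is finite, some $P^+\in\mathcal N$ has $P^+(\eta\le y_+)\ge\alpha+3\kappa/4$. Truncation lowers each mean by at most $\kappa/4$.

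The summands lie in $[0,M]$ and have variance at most $M$. By Bernstein's inequality, a one-sided deviation of $\kappa/2$ has probability at most $\exp(-n\kappa^2/(10M))$. Take $n\ge10M\kappa^{-2}\log(3|\mathcal N|+3)$. With probability at least $2/3$, we have $\widehat G_{P^+}(y_+)\ge\alpha$, and $\widehat G_P(y)<\alpha$ for all $P\in\mathcal N$ and $y<y_-$. Then $y_-\le\hat q\le y_+$. ∎

The following standard argument applies to both kinds of queries.

**Lemma 4.** *Let $\eta_0$ and $\eta_t$, $t\sim\pi$, be codes such that, for each $t$, no number is $\varepsilon$-accurate for both. Suppose that they give the same answers outside a set $D_t$ of queries, and that each fixed query lies in $D_t$ with $\pi$-probability at most $\varrho$. Then a procedure that succeeds on each of these codes with probability at least $2/3$ needs at least $1/(3\varrho)$ queries.*

*Proof.* Run a procedure with $n$ queries on $\eta_0$. By Fubini's theorem, for some $t$ it makes a query in $D_t$ with probability at most $n\varrho$. When it does not, its run on $\eta_t$ with the same randomness is identical. Hence $2/3\le1/3+n\varrho$. ∎

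In the regime of Theorem 2, let $\mu=\min\{(d-1)I,\log(1/\varepsilon)\}$ be the largest term of $R$. Then $\mu\to\infty$, and concavity of the terms in $k$ gives
$$R\ge d\mu/2,\qquad\text{so that}\qquad d=o(R),\quad\mu=o(R).\tag{3}$$
For fixed $\delta\in(0,1)$, put $r_j=\max\{e^{-(1-\delta)(j-2)I},\varepsilon\}$. Note that $r_j\ge r_d\ge e^{-\mu}$.

**Lemma 5.** *Fix a nondegenerate compact interval $J$, a compact set $\Gamma\subset\mathbb R^2$ and constants $a,L>0$. Let $f:J\times\Gamma\to\mathbb R$ be Lipschitz, with $|f(t,z)-f(t',z)|\ge a|t-t'|$. Let $t_2,\dots,t_d$ be independent and uniform on $J$. Uniformly in $x\in\mathbb R^d$, the event*

*"for some $z\in\Gamma$, $|x_j-f(t_j,z)|\le Lr_j$ for all but at most $\delta d$ indices $j\in\{2,\dots,d\}$"*

*has probability at most $\exp(-(1-3\delta-o(1))R)$.*

*Proof.* After enlarging $L$, we may restrict $z$ to an $r_d$-net of $\Gamma$ with at most $Br_d^{-2}$ points. For fixed $z$, the conditions are independent, and the $j$-th has probability at most $Br_j$. There are at most $2^d$ sets of exceptions. The probability is therefore at most
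$$B^d\,r_d^{-2-\delta d}\prod_{j=2}^dr_j\le\exp\big(O(d)+(2+\delta d)\mu-(1-\delta)(R-\mu)\big).$$
Now apply (3). ∎

### A.3 Proofs of the theorems

In each proof $\delta>0$ is fixed and small. In particular $\delta<I$ and $2\delta<1-\alpha-\kappa$.

#### Proof of Theorem 1

*Upper bound.* By (2) and Markov's inequality, Lemma 3 applies with $\log M=Is+(4/\kappa)(\delta s+Bd)$. Since $\delta$ is arbitrary, this is the required bound.

*Lower bound.* By Assumption C, we can choose an open set $\Gamma\subset(0,1)^2$, an interval $J$ around $\theta^\circ$ and $a>0$ with two properties. First, $|\partial_\theta h|\ge a$ on $J\times\Gamma$. Second, $C_\theta$ gives mass at least $1-\delta^2$ to $\Gamma$ for every $\theta\in J$.

Let column $j$ have $k_j$ free edges, and consider only the columns with $k_j\ge1$. Give the free edge of column $j$ that lies in the lowest tree a parameter $t_j\in J$. Give all other free edges the parameter $\theta^*$. Call this law $P_t$, and let $\pi$ make the $t_j$ independent and uniform on $J$.

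At a point $x$, the lowest free edge of column $j$ has arguments $(x_j,v_j)$. Put $y_j=h_{t_j}(x_j|v_j)$. The product of the other factors of the column is $\varphi_j(y_j)$, where $\varphi_j$ is the derivative of a composition of functions $h_{\theta^*}(\cdot|v)$. Thus $\varphi_j$ is a probability density on $(0,1)$. By (V2), both $v_j$ and the function $\varphi_j$ depend only on $x$ and on the $t_i$ with $i<j$.

Call column $j$ *good* at $x$ if
$$(x_j,v_j)\in\Gamma\quad\text{and}\quad\log\varphi_j(y_j)>(I-\delta)k_j-B_0 .$$
Apply Proposition 1 with $\delta^3$ in place of $\delta$, followed by Markov's inequality. For a suitable constant $B_0$, each column is good with $P_t$-probability at least $1-2\delta^2$. So the open set
$$A_t=\Big\{x:\sum_{j\text{ good at }x}k_j\ge(1-\delta)s\Big\}$$
has $P_t(A_t)\ge1-2\delta>\alpha+\kappa$.

Now fix $x$ and reveal the $t_j$ in increasing order. Condition on the earlier ones. If $(x_j,v_j)\in\Gamma$, then $y_j$ has density at most $1/(a|J|)$. The set $\{\log\varphi_j>(I-\delta)k_j-B_0\}$ has Lebesgue measure at most $e^{B_0-(I-\delta)k_j}$. Column $j$ is therefore good with conditional probability at most $Be^{-(I-\delta)k_j}$. A union bound over the set of good columns gives
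$$\pi(t:x\in A_t)\le B^de^{-(I-\delta)(1-\delta)s}.$$

Let $\eta_0\equiv1$. Let $\eta_t$ be smooth with values in $[0,1]$, equal to 1 outside $A_t$, and equal to 0 on a compact subset of $A_t$ of $P_t$-mass at least $\alpha+\kappa$. Then $q_{\alpha-\kappa}(\eta_0)=1$ and $q_{\alpha+\kappa}(\eta_t)=0$. Lemma 4 with $D_t=A_t$ concludes. ∎

#### Proof of Theorem 2

*Upper bound.* Cut the cube into cells of side $1/L$, where $L=\lceil1/\varepsilon\rceil$. Let $\bar\eta$ take on each cell the value of $\eta$ at its center, so that $|\bar\eta-\eta|\le\varepsilon$. For $P\in\mathcal P$, let $\bar w$ be the average of $w_P$ over the cells. Replacing $w_P$ by $\bar w$ does not change the law of $\bar\eta(X)$, and it does not increase total variation distances.

Let $m$ be the number of $k\in\{0,\dots,d-1\}$ with $kI\le\log(1/\varepsilon)$. Then $R=I\binom m2+(d-m)\log(1/\varepsilon)$. Let $w_m$ be the density of the first $m$ variables in the column order of $P$, and let $\bar w_m$ be its cell average. We have
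$$\bar w\le L^{d-m}\bar w_m,\qquad P\big(\bar w_m>(8/\kappa)w_m\big)\le\frac\kappa8\int\bar w_m=\frac\kappa8 .$$
Apply (2) and Markov's inequality to the vine density $w_m$. This gives $P(\bar w>M)\le\kappa/4$ for
$$\log M=R+\frac{8\delta}{\kappa I}R+O(d).$$
Lemma 3, applied to $\bar\eta$ and the averaged laws, gives the bound, by (3) and because $\delta$ is arbitrary.

*Lower bound.* For $z=(y,w)\in(0,1)^2$, put $f(t,z)=g_t(y|w)$. By Assumption C and the implicit function theorem, $f$ is $C^1$ for $t$ near $\theta^\circ$, and $\partial_tf(\theta^\circ,z)\ne0$ for almost every $z$. Choose a compact set $\Gamma$ of measure at least $1-\delta$ and an interval $J$ around $\theta^\circ$ such that $|\partial_tf|\ge a>0$ on $J\times\Gamma$. Since $f$ is bounded and locally Lipschitz, there is $L$ with $|f(t,z)-f(t,z')|\le L|z-z'|$ for $t\in J$, $z\in\Gamma$ and all $z'\in(0,1)^2$.

Let $P_t$ be the C-vine with parameter $t_j\in J$ on the edge $(1,j)$ and $\theta^*$ elsewhere. By (5), under $P_t$ we can write
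$$X_j=f\big(t_j,(Y_{j-2},W_1)\big),$$
where $Y_n$ and its limit $Y$ are those of Proposition 2, built from $W_2,W_3,\dots$ The pair $(Y,W_1)$ is uniform on the square. The expected number of $j\le d$ with $|Y_{j-2}-Y|>r_j$ is $o(d)$. Hence, for large $d$, the set $A_t$ of points of the cube that satisfy the event of Lemma 5 has $P_t(A_t)\ge1-2\delta$.

Take the 1-Lipschitz codes $\eta_0\equiv3\varepsilon$ and $\eta_t=\min\{3\varepsilon,\operatorname{dist}_\infty(\cdot,A_t)\}$. An accurate answer is at least $2\varepsilon$ for $\eta_0$ and at most $\varepsilon$ for $\eta_t$. If $\eta_t(x)\ne\eta_0(x)$, then $x$ satisfies the event of Lemma 5 with $L+3$ in place of $L$, because $\varepsilon\le r_j$. Lemmas 4 and 5 give $\log N\ge(1-3\delta-o(1))R$. ∎

#### Proof of Theorem 3

Only the lower bound needs proof. The tubes of Section 3 will be placed along one decreasing hypersurface, where they can be added to a monotone failure set without enlarging it much.

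*Step 1: a bound for all Gaussian copulas.* For $\beta\in(0,1/2)$, put
$$H_\beta=\{\min(x_{d-1},x_d)\le\beta\},\qquad H'_\beta=H_\beta\cap\{\max(x_{d-1},x_d)\ge1-\beta\}.$$
Let $m(\beta)$ be the maximum of $P(H_\beta)-P(H'_\beta)/2$ over bivariate Gaussian copulas with correlation in $[-1,1]$. This expression is jointly continuous in $\beta$ and the correlation. It equals $\beta$ at correlation $-1$, and otherwise it is at most $P(H_\beta)<2\beta$. So $m$ is continuous and $m(\beta)<2\beta$.

We can therefore fix $\beta$ slightly above $\alpha/2$, and $\kappa_0>0$, such that
$$m(\beta)+2\kappa_0\le\alpha\le2\beta-2\kappa_0 .$$
Take $\delta<\kappa_0/2$. Gaussian copulas and the sets $H'_b$ are invariant under $x\mapsto\mathbf 1-x$. For every function $S$ with $S(\mathbf 1-x)=-S(x)$, every $P\in\mathcal P$ and every $b\in(0,1/2)$, it follows that
$$P(H_b\cap\{S<0\})\le m(b).\tag{4}$$

*Step 2: the hidden laws.* For $z=(y,w)\in\mathbb R^2$, let $f(t,z)=tw+\sqrt{1-t^2}\,y$. Choose $a,T>0$ so that $\Gamma=\{|w|\ge2a,\ y^2+w^2\le T^2\}$ has standard Gaussian mass at least $1-\delta$. Choose $J=[0,t_0]\subset[0,\rho]$ so short that $|\partial_tf|\ge a$ on $J\times\Gamma$.

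In the C-vine $P_t$, the columns have the following parameters, listed from the first tree. The last entry is the approximation $Z_j^\infty$ of $Z_j$, where $z=(Y,\xi_1)$.

| Column | Parameters | $Z_j^\infty$ |
|---|---|---|
| $2\le j\le d-3$ | $(t_j,\rho,\dots,\rho)$ | $f(t_j,z)$ |
| $d-2$ | $(-\rho,-\rho,\dots,-\rho)$ | $-f(\rho,z)$ |
| $d-1$ | $(0,-\rho,\dots,-\rho)$ | $-f(0,z)$ |
| $d$ | $(0,\rho,\dots,\rho)$ | $f(0,z)$ |

As in (1), $\mathbb E|Z_j-Z_j^\infty|\le2\lambda^{j-2}$ for every $j\ge2$. In particular $P_t(H_\beta)\to2\beta$, uniformly in $t$.

For $t\in[0,\rho]$ we have
$$f(t,\cdot)=\frac t\rho\,f(\rho,\cdot)+\Big(\sqrt{1-t^2}-\frac{t\lambda}\rho\Big)f(0,\cdot),$$
with both coefficients in $[0,1]$. Put $\omega_j=1/r_j$ for $2\le j\le d-3$. Then
$$\sum_{j=2}^{d-3}\omega_jf(t_j,\cdot)=a_1(t)f(\rho,\cdot)+a_2(t)f(0,\cdot),\qquad0\le a_i(t)\le d/r_d .$$
For independent uniform $t_j\in J$, let $(\omega_{d-2},\omega_{d-1})$ be the most probable value of $(\lfloor a_1\rfloor,\lfloor a_2\rfloor)$. Let $\pi$ be the law of $t$ conditioned on this value. The conditioning multiplies probabilities by at most $(1+d/r_d)^2=e^{o(R)}$. Below we consider only these $t$.

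Let $\psi$ be $\Phi^{-1}$ clipped to $[-T,T]$. It is nondecreasing and Lipschitz, with some constant $L$. Define
$$S(x)=\sum_{j=2}^{d-1}\omega_j\psi(x_j).$$
This function is nondecreasing, satisfies $S(\mathbf 1-x)=-S(x)$, and does not depend on $t$.

If $z\in\Gamma$, then $|Z_j^\infty|\le T$, so $|\psi(X_j)-Z_j^\infty|\le|Z_j-Z_j^\infty|$. Also $|\sum_j\omega_jZ_j^\infty|\le2T$, by the choice of $\omega_{d-2}$ and $\omega_{d-1}$. Finally, $\mathbb E\sum_j\omega_j|Z_j-Z_j^\infty|=O(d)$. By Markov's inequality, for a suitable constant $B_1$ the set
$$A_t=\Big\{x:\ S(x)\le B_1d\ \text{ and }\ \sum_{j=2}^{d-3}\omega_j|\psi(x_j)-f(t_j,z)|\le B_1d\ \text{ for some }z\in\Gamma\Big\}$$
has $P_t(A_t)\ge1-2\delta$. Hence $P_t(H_\beta\cap A_t)\ge\alpha+\kappa$ for large $d$.

*Step 3: the codes.* For a set $D$, let $\operatorname{gap}(x,D)=\inf_{y\in D}\max_j(x_j-y_j)_+$, with value $+\infty$ if $D$ is empty. Put $\Delta=10Ld$ and
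$$\eta_0=\min\big\{3\varepsilon,\ \operatorname{gap}(\cdot,H_\beta\cap\{S\le-\Delta\})\big\},\qquad\eta_t=\min\big\{\eta_0,\ \operatorname{gap}(\cdot,H_\beta\cap A_t)\big\}.$$
Both codes belong to $\mathcal F_{\rm mon}$, and $q_{\alpha+\kappa}(\eta_t)=0$. Since $\sum_j\omega_j\le3d/\varepsilon$,
$$x_j\le y_j+3\varepsilon\ \text{ for all }j\quad\Longrightarrow\quad\sum_j\omega_j\big(\psi(x_j)-\psi(y_j)\big)_+<\Delta .$$
So $\eta_0(x)<3\varepsilon$ implies $x\in H_{\beta+3\varepsilon}\cap\{S<0\}$. For small $\varepsilon$, (4) shows that this event has probability less than $\alpha-\kappa$ under every $P\in\mathcal P$. Hence $q_{\alpha-\kappa}(\eta_0)=3\varepsilon$, and no answer is accurate for both codes.

*Step 4: where the codes differ.* Suppose that $S(x)\le-\Delta$. For any $y\in H_\beta$, the coordinatewise minimum of $x$ and $y$ lies in $H_\beta\cap\{S\le-\Delta\}$ and has the same gap to $x$ as $y$. So $\eta_t(x)=\eta_0(x)$.

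If $\eta_t(x)\ne\eta_0(x)$, we therefore have $S(x)>-\Delta$, and there is $y\in A_t$ with $x_j\le y_j+3\varepsilon$ for all $j$. Consequently,
$$\sum_j\omega_j|\psi(x_j)-\psi(y_j)|=S(y)-S(x)+2\sum_j\omega_j\big(\psi(x_j)-\psi(y_j)\big)_+\le B_1d+3\Delta .$$
Thus $\sum_{j=2}^{d-3}|\psi(x_j)-f(t_j,z)|/r_j\le Bd$ for some $z\in\Gamma$. At most $\delta d/2$ of these terms exceed $2B/\delta$. Counting the last three indices as exceptions, the vector $(\psi(x_j))_j$ satisfies the event of Lemma 5 for large $d$. Lemmas 4 and 5 give $\log N\ge(1-3\delta-o(1))R$. ∎

#### Proof of Theorem 4

We work with normal scores and the notation of (6). The regression of $Z_j$ on $Z_{<j}=(Z_1,\dots,Z_{j-1})$ has coefficient vector $b_j$ and residual standard deviation $\sigma_j=s_{jj}$, with $\sigma_1=1$. Let $\Sigma_{<j}$ be the covariance matrix of $Z_{<j}$.

*Lower bound.* Draw the parameters $\theta$ of $\mathcal V$ independently and uniformly from $[(1-d^{-2})\rho,\rho]$. Each factor $\sqrt{1-\theta_{jk}^2}$ lies in $[\lambda,\lambda(1+B/d^2)]$. Hence $\sigma_j\le B\lambda^{j-1}$ and $\prod_j\sigma_j\le B\lambda^p$. Let
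$$A_\theta=\{z:|z_j-b_j\cdot z_{<j}|<d\sigma_j\text{ for all }j\}.$$
By Chebyshev's inequality, $P_\theta(A_\theta)\ge1-1/d$. Take $\eta_0\equiv1$ and $\eta_\theta=1-\mathbf 1_{A_\theta}$. For large $d$, no answer is accurate for both. A query $P'$ distinguishes them only if $P'(A_\theta)\ge\alpha$.

Fix $P'\in\mathcal P_p$, and mark with primes its regression quantities in the column order of $\mathcal V$. A centered normal variable with standard deviation $\sigma$ lies in $(-u,u)$ with probability at most $u/\sigma$. With $D=d/\alpha$, the inequality $P'(A_\theta)\ge\alpha$ therefore implies
$$\sigma_j'^2+(b_j-b_j')^{\mathsf T}\Sigma'_{<j}(b_j-b_j')\le D^2\sigma_j^2\quad\text{for all }j.$$
Whatever the structure of $P'$, we have $\prod_i\sigma_i'=(\det\Sigma')^{1/2}\ge\lambda^p$. Together with $\sigma_i'\le D\sigma_i$, this shows that for every $j$,
$$\prod_{i<j}\frac{\sigma_i}{\sigma_i'}\le BD^d\qquad\text{and}\qquad(b_j-b_j')^{\mathsf T}\Sigma'_{<j}(b_j-b_j')\le(BD\lambda^{j-1})^2 .$$
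Call this event $E_j$. Its first condition depends only on the columns before $j$.

Condition on those columns, and suppose that the first condition holds. Put $a_j=(\theta_{jk}s_{jk})_{k<j}$. It is the image of $b_j$ under a linear map determined by the earlier columns. Since $|a_j|^2=b_j^{\mathsf T}\Sigma_{<j}b_j$, this map has determinant $\pm\prod_{i<j}\sigma_i$. The second condition thus confines $a_j$ to a set of volume at most $d^{O(d)}\lambda^{(j-1)^2}$.

The map from the parameters of column $j$ to $a_j$ is injective and triangular, as in [14]. Its Jacobian is $\prod_{k<j}s_{jk}\ge\lambda^{(j-1)(j-2)/2}$. The density of those parameters is $d^{O(d)}$. So $E_j$ has conditional probability at most $d^{O(d)}\lambda^{j(j-1)/2}$.

Since $\sum_{j\le d}\binom j2=(d^3-d)/6$, the event $P'(A_\theta)\ge\alpha$ has probability at most $\exp(-Id^3/6+O(d^2\log d))$. Lemma 4 gives the lower bound.

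*Upper bound.* Fix a structure and put $\nu=\kappa^2/(4d)$. We partition the parameters column by column. At stage $j$, any two laws of $(Z_1,\dots,Z_j)$ from the same cell will have Kullback–Leibler divergence at most $j\nu$.

Consider a cell from stage $j-1$, and let $\Sigma^\circ$ be the covariance matrix of one of its members. The divergence between centered normal laws is $\frac12\sum_i(e_i-1-\log e_i)$, where the $e_i$ are the relative eigenvalues. As $d\nu\le1/16$, every member satisfies $\Sigma^\circ/2\preceq\Sigma_{<j}\preceq2\Sigma^\circ$.

First split the cell according to the value of $\log\sigma_j\in[-dI,0]$, with precision $\nu$. In each part, $\sigma_j\in[\sigma,2\sigma]$ for some $\sigma$.

Next, let $a_k^\circ$ be the coordinates of the linear form $b_j\cdot z_{<j}$ in the Gram–Schmidt basis of $z_{i_1},\dots,z_{i_{j-1}}$ for $\Sigma^\circ$. By (6), the distance from this form to the span of $z_{i_1},\dots,z_{i_{k-1}}$ is at most $s_{jk}$ in the norm given by $\Sigma_{<j}$. Hence
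$$|a_k^\circ|\le\sqrt2\,s_{jk}\le2\sqrt2\,\sigma\lambda^{-(j-k)} .$$
Split according to each $a_k^\circ$ with precision $\nu\sigma/d$. In all, this creates at most $d^{O(d)}\lambda^{-j(j-1)/2}$ subcells.

For two members of a subcell, the chain rule adds to the divergence the amount
$$\frac12\Big(\frac{\sigma_j^2}{\sigma_j'^2}-1-\log\frac{\sigma_j^2}{\sigma_j'^2}\Big)+\frac{(b_j-b_j')^{\mathsf T}\Sigma_{<j}(b_j-b_j')}{2\sigma_j'^2}\le2\nu^2+\nu^2\le\nu .$$
This completes the induction. By Pinsker's inequality, the final cells have total variation diameter at most $\kappa$. Over all structures there are at most $\exp(Id^3/6+O(d^2\log d))$ of them.

Pick one member of $\mathcal P$ in each cell that meets $\mathcal P$. The minimum of $G_P^{-1}(\alpha)$ over this grid lies in $[q_\alpha(\eta),q_{\alpha+\kappa}(\eta)]$. ∎

## Appendix B. Vine copulas

We use the standard array representation of an R-vine [7, 13]. After relabeling the variables, the edges split into *columns* $j=2,\dots,d$. Column $j$ consists of the edges
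$$(j,i_k\mid i_1,\dots,i_{k-1}),\qquad k=1,\dots,j-1,$$
where $(i_1,\dots,i_{j-1})$ is a permutation of $(1,\dots,j-1)$ that depends on $j$. The $k$-th edge lies in tree $k$. In particular, there are at most $(d!)^d$ structures. The columns $j\le m$ form an R-vine, which gives the law of the first $m$ variables.

Let $\theta_{jk}$ be the parameter of the $k$-th edge of column $j$. Writing $F$ for conditional distribution functions under the vine law, put
$$u_{jk}=F(x_j\mid x_{i_1},\dots,x_{i_{k-1}}),\qquad v_{jk}=F(x_{i_k}\mid x_{i_1},\dots,x_{i_{k-1}}).$$

- **(V1)** The conditional density of $x_j$ given $x_1,\dots,x_{j-1}$ is $\prod_{k<j}c_{\theta_{jk}}(u_{jk},v_{jk})$. Moreover $u_{j1}=x_j$ and $u_{j,k+1}=h_{\theta_{jk}}(u_{jk}|v_{jk})$.
- **(V2)** The $v_{jk}$ depend only on $x_1,\dots,x_{j-1}$ and on the parameters of earlier columns. Each argument of an edge in tree $k+1$ is obtained from the arguments of an edge in tree $k$ by the function $h$ of its copula or of the transpose.
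- **(V3)** Under the vine law, $v_{j1},\dots,v_{j,j-1},u_{jj}$ are independent and uniform, since they form the Rosenblatt transform of $(X_{i_1},\dots,X_{i_{j-1}},X_j)$.

In a C-vine, $i_k=k$ in every column. The Rosenblatt transform $(W_1,\dots,W_d)$ of $X$ then gives $v_{jk}=W_k$ and $u_{jj}=W_j$, so that
$$X_j=g_{\theta_{j1}}(\cdot|W_1)\circ\dots\circ g_{\theta_{j,j-1}}(\cdot|W_{j-1})\,(W_j).\tag{5}$$

With Gaussian pair-copulas, the vector $Z$ of normal scores is centered normal. For any R-vine, (V1) reads
$$Z_j=\sum_{k<j}\theta_{jk}s_{jk}\,\xi_{jk}+s_{jj}\,\xi_j,\qquad s_{jk}=\prod_{l<k}\sqrt{1-\theta_{jl}^2}.\tag{6}$$
Here the $\xi_{jk}=\Phi^{-1}(v_{jk})$ are the Gram–Schmidt orthonormalization of $Z_{i_1},\dots,Z_{i_{j-1}}$, and $\xi_j=\Phi^{-1}(u_{jj})$ is independent of them. It follows that the covariance matrix $\Sigma$ of $Z$ satisfies $\det\Sigma=\prod_{j,k}(1-\theta_{jk}^2)$.
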